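# Flow matching over a fixed class of vector fields is minimax optimal at a smoothness set by the schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax rates for flow matching (FM) are usually obtained by tuning a network size or a stopping time to the sample size $n$. We ask what FM does when nothing is tuned to $n$: the empirical loss is minimized over one bounded convex class of $\beta$-Hölder vector fields, the same at all times, and the ODE is solved to the end. For the noise level $\sigma_t=t^\kappa$ with $\kappa\ge 1/2$, the answer is governed by $s=\beta-1+1/\kappa$. For $s$-smooth perturbations of a normal law in dimension $3\le d<2s+4$, every such class that contains the true field attains the minimax rate $n^{-(s+1)/(2s+d)}$ in the 2-Wasserstein distance, with no logarithmic factor. Multilevel B-splines with clipped coefficients attain it for all $d\ge3$. The rate is exact even for the standard normal target, so the schedule changes the error itself. For $d>2s+4$, the worst class has rate exactly $n^{-(s+2)/(2d)}$.

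## 1 Introduction

Flow matching (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023; Liu et al., 2023) fits a time-dependent vector field by least squares and uses its flow to turn normal noise into samples. If all fields are allowed, the flow returns the training points (Bertrand et al., 2025). Any statistical guarantee therefore rests on some regularization.

Fukumizu et al. (2024), building on Oko et al. (2023), divide time into blocks, give each block a network whose size depends on $n$, and stop the ODE early. For densities of smoothness $s$ and $\sigma_t\sim t^\kappa$, their upper bound has exponent $(s+(2\kappa)^{-1})/(2s+d)$, up to an arbitrarily small loss. This favors the diffusion-type path $\kappa=1/2$ over the affine path $\kappa=1$. However, a change of clock does not change an exact flow, and Gao and Jiao (2026) reach the optimal exponent with the affine path and suitably chosen networks.

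One can ask instead what $\kappa$ does when the model cannot be adjusted to compensate for it. Suppose that the model is limited only by a norm, such as a Lipschitz constant, whose bound depends on neither $t$ nor $n$. This idealizes an arbitrarily large network under a norm constraint. Can FM then be minimax optimal, and does its rate depend on $\kappa$?

Both answers are yes. For a class of $\beta$-Hölder fields, put $s=\beta-1+1/\kappa$. We prove the following.

- FM attains the minimax rate for $s$-smooth targets up to a constant, with no sieve, time partition or early stopping. This holds for every well-specified convex class if $3\le d<2s+4$, and for clipped B-splines if $d\ge3$.
- The estimator has a matching lower bound at the standard normal target. For one Lipschitz ball and $3\le d\le5$, its error has exact order $n^{-2/(d+2)}$ if $\kappa=1$ and $n^{-3/(d+4)}$ if $\kappa=1/2$.
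- The threshold $2s+4$ is sharp for every $\beta$ and $\kappa$. For $\kappa=1/2$, the ordinary Lipschitz ball exhibits it, with critical dimension eight.

## 2 Flow matching

We write $\gamma_a$ for the density of $N_d(0,a^2I_d)$ and $\gamma=\gamma_1$. Time runs from the data at $t=0$ to the noise at $t=1$.

### 2.1 Path and estimator

Let $Y\sim P$ and $Z\sim\gamma$ be independent, and set
$$m_t=1-t,\qquad \sigma_t=t^\kappa,\qquad \alpha=1/\kappa\in(0,2].$$
We often drop the subscript on $m$ and $\sigma$, so that $t=\sigma^\alpha$. Let $P_t$, with density $p_t$, be the law of $mY+\sigma Z$. The true field is the conditional mean of $\sigma'Z-Y$ given $mY+\sigma Z=x$. By Tweedie's formula, for $0<t<1$,
$$v_t(x)=-\frac{x}{m}-c_t\nabla\log p_t(x),\qquad c_t=\sigma\sigma'+\frac{\sigma^2}{m}.\tag{1}$$
Note that $mc_t\le C\sigma^{2-\alpha}$, and that $c_t\asymp\sigma^{2-\alpha}$ for $t\le1/2$.

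Let $Y_1,\dots,Y_n$ be an i.i.d. sample from $P$. Replacing $P$ by the empirical measure gives a law $Q_t$, a density $q_t$ and a field $v^n_t$, which also satisfy (1). For a class $\mathcal F$ of fields, the estimator is
$$\hat v_t=\arg\min_{u\in\mathcal F}\frac1n\sum_{i=1}^n\mathbb E_Z\big|u(mY_i+\sigma Z)-(\sigma'Z-Y_i)\big|^2=\arg\min_{u\in\mathcal F}\int|u-v^n_t|^2q_t.\tag{2}$$
The output $\hat P$ is the law of $\hat X_0$, given the data, where $\frac{d}{dt}\hat X_t=\hat v_t(\hat X_t)$ and $\hat X_1=Z$.

### 2.2 Classes of vector fields

The space $C^r$ consists of the bounded functions with bounded derivatives up to order $\lceil r\rceil-1$, the highest being Hölder with exponent $r+1-\lceil r\rceil$. We read $C^0$ as $L^\infty$ and use the operator norm for matrices. For $\beta\ge1$, the *Hölder ball* is
$$\mathcal B_\beta(L)=\{u:\mathbb R^d\to\mathbb R^d:\ |u(0)|\le L,\ \|\nabla u\|_{C^{\beta-1}}\le L\}.$$
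We call $\mathcal B_1(L)$ the *Lipschitz ball*.

For non-integer $\beta>1$, let $M$ be a tensor product cardinal B-spline of degree at least $\beta+d+1$. The *clipped spline class* is
$$\mathcal S_\beta(L)=\Big\{\lambda x+\sum_{k\ge0}2^{-k\beta}\sum_{j\in\mathbb Z^d}\theta_{k,j}M(2^kx-j):\ |\lambda|\le L,\ \theta_{k,j}\in[-L,L]^d\Big\}.$$
All resolutions are kept. By the spline characterization of Hölder spaces (DeVore and Popov, 1988), the double series has $C^\beta$ norm at most $CL$. Conversely, every field of $C^\beta$ norm at most $L/C$ is such a series.

## 3 Convergence rate of flow matching over a fixed class

For $A\ge2$, let $\mathcal P(s,A)$ be the set of laws with density $f\gamma_a$, where
$$A^{-1}\le a\le A,\qquad f\ge A^{-1},\qquad \|f\|_{C^s}\le A.$$

**Theorem 1 (Informal).** *Let $d\ge3$, $s=\beta-1+1/\kappa$ and $P\in\mathcal P(s,A)$. Let $\mathcal F$ be a bounded convex class of $\beta$-Hölder fields that contains the true fields. If $d<2s+4$, or if $\mathcal F$ is a clipped spline class, then*
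$$\mathbb E\,W_2(\hat P,P)=O\big(n^{-\frac{s+1}{2s+d}}\big).$$
*This order is exact for $P=N_d(0,I_d)$ when its fields are interior to $\mathcal F$. If $d>2s+4$, the worst class has error of order $n^{-(s+2)/(2d)}$.*

The benchmark is the rate of Niles-Weed and Berthet (2022). Appendix C.1 adapts the standard proof to our targets.

**Proposition 2.** *$\inf_{\tilde P}\sup_{P\in\mathcal P(s,A)}\mathbb E\,W_1(\tilde P,P)\gtrsim n^{-(s+1)/(2s+d)}$, where $\tilde P$ ranges over all estimators.*

### 3.1 Kernel density estimation and the norm constraint

The value of $s$ has a heuristic explanation. The density $q_t$ is a Gaussian kernel estimate, with fluctuations of size $(n\sigma^d)^{-1/2}$ at scale $\sigma$. By (1), the local $C^\beta$ norm of $v^n_t-v_t$ is about
$$\sigma^{2-\alpha}\sigma^{-\beta-1}(n\sigma^d)^{-1/2}=\sigma^{-s}(n\sigma^d)^{-1/2}.$$
A constraint of fixed radius therefore begins to bind at $\sigma\approx n^{-1/(2s+d)}$, the optimal bandwidth for smoothness $s$.

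The flow cannot simply stop there, because the kernel estimate has bias $\sigma^2$, which is too large if $s>1$. At smaller noise levels the estimator must remove this bias while it is also fitting noise. Whether it succeeds depends on $d$ and on the shape of the class.

### 3.2 Related works

Nearly minimax bounds for FM with networks are due to Fukumizu et al. (2024) and Gao and Jiao (2026). The closest result for our targets is by González-Sanz et al., as reported in Gao and Jiao (2026, Section 1.2). They use uniformly Lipschitz networks and obtain the minimax $W_2$ rate up to logarithms for $s>1$. Stéphanovitch et al. (2025) give related bounds for score-based models. Kunkel and Trabs (2025) allow overparameterized networks for $s\le1$, with a terminal bandwidth tuned to $n$. Ruthotto and Treister (2026) study explicitly regularized FM in Sobolev spaces.

Our bound has no logarithm, covers every $s>0$ for suitable $\beta$ and $\kappa$, and uses no parameter that depends on $n$. We know of no earlier lower bound showing that $\kappa$ changes the rate of an exact minimizer of the FM loss with noise integrated out.

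Regularity estimates like Lemma 3 appear in Stéphanovitch (2024, 2026). The first part of Lemma 4 is the usual Grönwall bound (Benton et al., 2024).

Birgé and Massart (1993) showed that minimum contrast estimation over $s$-smooth classes has the generic $L^2$ rate $n^{-s/(2d)}$ when $d>2s$, and that it can be suboptimal there. Our threshold $2s+4$ is the counterpart for FM in Wasserstein distance. The class in Theorem 10(a) is in the spirit of their example, in that it forces a bias on any field that fits the noise.

## 4 Theoretical details

### 4.1 Problem setting and assumptions

- **(A1)** $d\ge3$, $\kappa\ge1/2$, $\beta\ge1$, $s=\beta-1+\alpha$, and $P\in\mathcal P(s,A)$.
- **(A2)** $\mathcal F\subset\mathcal B_\beta(L)$ is convex and closed under locally uniform convergence.
- **(A3)** $v_t\in\mathcal F$ for all $t\in(0,1)$.
- **(A4)** For some $\eta>0$, $v_t+w\in\mathcal F$ whenever $t\in(0,1)$ and $\|w\|_{C^\beta}\le\eta$.

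The upper bounds do not use (A4). Constants $c,C$ may depend on $d,\kappa,\beta,A,L,\eta$ and $M$, but not on $n$ or $t$.

Under (A2) the class is compact, and $q_t>0$. Hence (2) has a unique solution, which depends continuously on $t$ and the data. It satisfies
$$\int(v^n_t-\hat v_t)\cdot(u-\hat v_t)\,q_t\le0\qquad(u\in\mathcal F).\tag{3}$$
Since $\hat v_t$ is $L$-Lipschitz, its flow exists on all of $[0,1]$.

**Lemma 3.** *Assume (A1), and put $a_t=(a^2m^2+\sigma^2)^{1/2}$ and $g_t=a_t'/a_t$. Then $p_t\asymp\gamma_{a_t}$ and $v_t(x)=g_tx+w_t(x)$, where*
$$|g_t|\le C,\qquad\|w_t\|_{C^\beta}\le C\|f-1\|_{C^s},\qquad\|w_t\|_\infty\le C(\sigma^{2-\alpha}+\sigma^\beta).$$

Thus Hölder balls and clipped spline classes of sufficiently large radius satisfy (A2)–(A4) for all $P\in\mathcal P(s,A)$.

Write $e_t=\hat v_t-v_t$, $\|u\|_t^2=\int|u|^2p_t$ and $\langle u,w\rangle=\int u\cdot w\,dx$.

**Lemma 4.** *Under (A1)–(A3), $W_2(\hat P,P)\le e^L\int_0^1\|e_t\|_t\,dt$. If $P=N_d(0,a^2I_d)$, then also*
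$$\frac{\hat X_0}{a}=Z-U+R,\qquad U=\int_0^1\frac{e_t(a_tZ)}{a_t}\,dt,\qquad\|R\|_{L^2(\gamma)}\le C\int_0^1t\,\|e_t\|_t\,dt.$$

Both lemmas are proved in Appendix A.

### 4.2 Generalization bound

The noise in the regression is $\xi_t=q_t(v^n_t-v_t)$, an average of $n$ i.i.d. centered fields. From now on $\rho$ ranges over $1,\frac12,\frac14,\dots$, and
$$h=n^{-\frac1{2s+d}},\qquad\nu_\rho=\min\{1,(n\rho^d)^{-1/2}\}.$$
The error at time $t$ has two parts:
$$\mathcal E_t=h^{2\beta}\min\{1,(h/\sigma)^{2\alpha+d/2-1}\},\qquad
\Sigma_t=\mathbf 1\{\sigma<h\}\,\sigma^{2-\alpha}\sum_{\sigma/2\le\rho\le h}\rho^{\beta-1}\nu_\rho.$$
The second is the cost of fitting noise at scales below $h$.

Fix a smooth even kernel $K$, supported in the unit ball, that reproduces polynomials of degree at most $\beta+d$. Let $S_\rho$ be convolution with $\rho^{-d}K(\cdot/\rho)$. The next two lemmas assume (A1) and are proved in Appendix B. Their constants may also depend on $L'$ and $\tau$.

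**Lemma 5 (Complexity term).** *Fix $L',\tau>0$. For each $t$ there is a random variable $V$ with $\mathbb EV\le C(\mathcal E_t+\Sigma_t)$ such that*
$$\langle\xi_t,u\rangle\le\tau\|u\|_t^2+V\qquad\text{for all }u\in\mathcal B_\beta(L').$$
*The term $\Sigma_t$ can be dropped if $u$ is further restricted by*
$$\|u-S_\rho u\|_\infty\le L'\rho^\beta(\rho/h)^d\qquad(\rho\le h).\tag{4}$$

**Lemma 6 (Comparison of norms).** *Fix $L'>0$. For each $t$ there is a random variable $V'$ with $\mathbb EV'\le C\mathcal E_t$ such that $\|u\|_t^2\le C\int|u|^2q_t+V'$ for all $u\in\mathcal B_\beta(L')$.*

**Theorem 7.** *Under (A1)–(A3),*
$$\mathbb E\|e_t\|_t^2+\mathbb E\langle\xi_t,e_t\rangle\le C(\mathcal E_t+\Sigma_t),$$
*and both terms on the left are nonnegative. For a clipped spline class, $\mathbb E\|e_t\|_t^2\le C\mathcal E_t$.*

*Proof.* Taking $u=v_t$ in (3) gives $\int|e_t|^2q_t\le\langle\xi_t,e_t\rangle$. Lemmas 5 and 6, with $\tau$ small, give the first claim.

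For splines, only $\sigma<h$ remains. Choose expansions of $\hat v_t$ and $v_t$ and write $e_t=e^{\rm lo}+e^{\rm hi}$, where $e^{\rm lo}$ contains the linear term and the levels with $2^{-k}\ge h$. Then $\|e^{\rm hi}\|_\infty\le Ch^\beta$ and $e^{\rm lo}\in\mathcal B_\beta(C)$. The field $e^{\rm lo}$ also satisfies (4), because its spline part has $C^{\beta+d}$ norm at most $Ch^{-d}$.

The constraints act on each coefficient separately, so $\hat v_t-e^{\rm lo}\in\mathcal F$. Using this field in (3) gives $\int e_t\cdot e^{\rm lo}q_t\le\langle\xi_t,e^{\rm lo}\rangle$. Hence
$$\tfrac12\int|e^{\rm lo}|^2q_t\le\langle\xi_t,e^{\rm lo}\rangle+Ch^{2\beta}.$$
Now apply Lemmas 5 and 6 to $e^{\rm lo}$. ∎

### 4.3 Convergence rate under Wasserstein distance

We speak of the *optimal case* if $d<2s+4$ or $\mathcal F$ is a clipped spline class.

**Theorem 8 (Main result).** *Under (A1)–(A3), $(\mathbb E\,W_2(\hat P,P)^2)^{1/2}\le Cr_n$ for $n\ge2$, where*
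$$r_n=\begin{cases}n^{-\frac{s+1}{2s+d}}&\text{in the optimal case},\\[2pt] n^{-\frac{s+1}{2s+d}}\log n&\text{otherwise, if }d=2s+4,\\[2pt] n^{-\frac{s+2}{2d}}&\text{otherwise, if }d>2s+4.\end{cases}$$

*Proof.* Let $D_t=(\mathbb E\|e_t\|_t^2)^{1/2}$. By Lemma 4 and Minkowski's inequality, it suffices to bound $\int_0^1D_t\,dt$. Since $\beta+\alpha=s+1$ and $d>2$,
$$\int_0^1\sqrt{\mathcal E_t}\,dt=h^{s+1}+h^{s+1}\int_{h^\alpha}^1(h/\sigma_t)^{(d-2)/4}\,\frac{dt}t\le Ch^{s+1}.$$
By Theorem 7, this settles the spline case. In general, we take square roots term by term and integrate the term $\rho$ over $\sigma_t\le2\rho$:
$$\int_0^1\sqrt{\Sigma_t}\,dt\le C\sum_{\rho\le h}\min\big\{\rho^{1+s/2},\ n^{-1/4}\rho^{(2s+4-d)/4}\big\}.\tag{5}$$
If $d<2s+4$, the sum is dominated by $\rho\asymp h$, where the term has order $h^{s+1}$. If $d=2s+4$, there are $O(\log n)$ terms of that order, and the rest decay geometrically. If $d>2s+4$, the sum is dominated by $\rho\asymp n^{-1/d}$. ∎

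Two by-products will be needed:
$$\int_0^1tD_t\,dt=o(r_n),\qquad\text{and, in the optimal case,}\quad\int_{\sigma_t\le h/\log n}D_t\,dt=o(h^{s+1}).\tag{6}$$
For the first, split the integral at $\sigma_t=\sqrt h$. For the second, $\mathcal E_t$ contributes $h^{s+1}(\log n)^{-\alpha}$, and each term of the geometric sum (5) gains a factor $\min\{1,h/(\rho\log n)\}$.

The next two theorems are proved in Appendix C. Their conclusions hold for all sufficiently large $n$.

**Theorem 9.** *Let $P=N_d(0,I_d)$, and assume (A1)–(A4) and the optimal case. Then*
$$\mathbb E\,W_1(\hat P,P)\ge c\,n^{-\frac{s+1}{2s+d}}.$$

The exponent is strictly decreasing in $\kappa$. Among the schedules covered by Theorem 9, a smaller $\kappa$ therefore gives a strictly faster rate for the same class and the same target.

**Theorem 10.**

*(a) For every $\beta\ge1$, $\kappa\ge1/2$ and $d>2s+4$, there is a class $\mathcal F$, independent of $n$, that satisfies (A2) and (A3) for $P=N_d(0,I_d)$ and has $\mathbb E\,W_1(\hat P,P)\ge c\,n^{-(s+2)/(2d)}$.*

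*(b) Let $\kappa=1/2$, $d\ge9$ and $\mathcal F=\mathcal B_1(L)$ with $L\ge2$. There is a centered normal law $P$ satisfying (A4) for which $\mathbb E\,W_2(\hat P,P)\ge c\,n^{-2/d}$.*

### 4.4 Discussion

Theorem 8 does not require exact minimization. Suppose that $\tilde v_t\in\mathcal F$ is measurable and has loss within $1/n$ of the minimum at each $t$. Then (3) gives $\int|\tilde v_t-\hat v_t|^2q_t\le1/n$, and Lemma 6 transfers the bound to $\tilde v$. The theorem thus covers networks of any size that lie in $\mathcal F$ and reach this accuracy.

The results have limits. A uniformly Lipschitz flow produces a law with full support, so the compactly supported targets of Fukumizu et al. are not covered (see Gao and Jiao, 2026, Proposition 3.5). The radius must be large enough for (A3), and Theorem 9 shows that the estimator does not adapt to extra smoothness. The target in Theorem 10(b) depends on $L$. We have not determined the worst-case rate of the ordinary ball $\mathcal B_\beta(L)$ for $d>2s+4$ unless $(\beta,\kappa)=(1,1/2)$, nor whether the logarithm at $d=2s+4$ is necessary.

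## 5 Conclusion

A fixed bound on the regularity of the vector field is enough to make flow matching minimax optimal. The smoothness at which this happens is $\beta-1+1/\kappa$, so the diffusion-type path gains exactly one derivative over the affine path. Below dimension $2s+4$, every well-specified convex class attains the optimal rate. Above it, some classes do and others do not.

# Appendix

## A Basic results

### A.1 Proof of Lemma 3

We have $a_t\asymp1$. The coefficient $g_t=(\sigma\sigma'-a^2m)/a_t^2$ is bounded because $\kappa\ge1/2$. Let $F=f*\gamma_{a\sigma/a_t}$, which takes values in $[A^{-1},A]$. Gaussian conditioning gives $p_t(x)=\gamma_{a_t}(x)F(a^2mx/a_t^2)$, so by (1)
$$w_t(x)=-\frac{a^2mc_t}{a_t^2}\,(\nabla\log F)(a^2mx/a_t^2).\tag{7}$$
For $r\ge1$, the standard composition and smoothing inequalities in Hölder spaces give
$$\|\log F\|_{C^r}\le C\|F-1\|_{C^r}\le C\sigma^{-(r-s)_+}\|f-1\|_{C^s}.$$
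Recall that $mc_t\le C\sigma^{2-\alpha}$. The choice $r=\beta+1=s+2-\alpha$ bounds $\|w_t\|_{C^\beta}$, and the choice $r=1$ bounds $\|w_t\|_\infty$. ∎

### A.2 Proof of Lemma 4

Let $X_t$ be the flow of $v_t$ with $X_1=Z$. Then $X_t\sim P_t$, by uniqueness for the continuity equation with a Lipschitz field. Grönwall's inequality gives
$$|\hat X_t-X_t|\le e^L\int_t^1|e_u(X_u)|\,du,$$
which proves the first claim.

For a normal target, $X_t=a_tZ$ and $\frac d{dt}(\hat X_t/a_t)=e_t(\hat X_t)/a_t$. Since $e_t$ is $2L$-Lipschitz, $|R|\le C\int_0^1|\hat X_t-X_t|\,dt$. Insert the preceding bound and exchange the integrals. ∎

## B Proofs for the generalization bound

### B.1 Localization

Fix $t$. For $z\in\mathbb Z^d$, define
$$I_z=z+[-3,3]^d,\qquad\pi_z=e^{-|z|^2/(2a_t^2)},\qquad N=n\pi_z,\qquad h_z=N^{-\frac1{2s+d}},\qquad y=h/h_z\le1.$$
Here $N$ acts as the local sample size, and $\pi_z=y^{2s+d}$. The symbol $\Lambda$ denotes a factor $Ce^{C|z|}$ that may change from line to line. On $I_z$ we have $\pi_z/\Lambda\le p_t\le\Lambda\pi_z$, and $|u|\le\Lambda$ for $u\in\mathcal B_\beta(L')$. Since $y$ has Gaussian decay in $z$,
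$$\sum_z\Lambda y^{1/2}\le C.\tag{8}$$

Call $z$ *dense* if $\sigma\ge h_z$ and *sparse* otherwise. Put $G_z=\sigma^{2-2\alpha-d}/n$ in the dense case and $G_z=\pi_zh_z^{2\beta}$ in the sparse case. In both cases,
$$\pi_z\min\{1,1/N\}\le G_z=h^{2\beta}\min\{h/\sigma,y\}^{d+2\alpha-2}\le y^{1/2}\mathcal E_t.\tag{9}$$

### B.2 Proof of Lemma 5

Let $(\chi_z)$ be a smooth partition of unity made of translates of one function, with $\chi_z$ supported in $z+[-1,1]^d$. Put $\zeta=\chi_z\xi_t$.

**(I) Size of the noise.** Let $\bar\rho=\max\{\rho,\sigma\}$ and $H_\rho=\sigma^{2-\alpha}/\bar\rho+\sigma^\beta$. We claim that
$$\mathbb E\|S_\rho\zeta\|_2^2\le\frac{\Lambda\pi_zH_\rho^2}{n\bar\rho^d},\qquad
\mathbb E\|S_\rho\zeta\|_1\le\Lambda H_\rho\min\Big\{\pi_z,\sqrt{\frac{\pi_z}{n\bar\rho^d}}\Big\}.\tag{10}$$
This includes $\rho=0$, with $S_0$ the identity.

For $t\le1/2$, (1) gives $\xi_t=-c_t(\nabla q_t-q_t\nabla\log p_t)$. By Lemma 3, $c_t|\nabla\log p_t|\le\Lambda H_\rho$ on $I_z$. When $\rho\ge\sigma$, integrate by parts to move the derivative from $q_t$ to $K$ and $\chi_z$. In either case, $S_\rho\zeta(x)$ is an average of centered i.i.d. terms bounded by $\Lambda H_\rho J(x-mY_i)$. Here $J$ is the average of $\gamma_\sigma+\sigma|\nabla\gamma_\sigma|$ over balls of radius $\rho$.

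We have $J\le C\bar\rho^{-d}$. Gaussian conditioning and $p_0\le A\gamma_a$ give $\mathbb EJ(x-mY)\le\Lambda\pi_z$ on $I_z$. Each term therefore has first moment at most $\Lambda\pi_zH_\rho$ and second moment at most $\Lambda\pi_zH_\rho^2\bar\rho^{-d}$. This proves (10).

For $t\ge1/2$, we have $H_\rho\asymp\bar\rho\asymp1$. The summands of $\xi_t(x)$ are bounded by $C(1+|x|+|Y_i|)\gamma_\sigma(x-mY_i)$. Their first two moments are at most $\Lambda\pi_z$, which again gives (10).

**(II) Dense cells.** Cauchy–Schwarz and Young's inequality give
$$\langle\zeta,u\rangle\le7^{-d}\tau\int_{I_z}|u|^2p_t+\Lambda\pi_z^{-1}\|\zeta\|_2^2.$$
By (10), the last term has mean at most $\Lambda G_z$.

**(III) Sparse cells.** Let $r$ be the largest dyadic number not exceeding $\min\{h_z,1\}$. Telescoping $S_\rho^2u$ gives
$$\langle\zeta,u\rangle=\langle S_r\zeta,S_ru\rangle+\sum_{\rho\le r}\big\langle(S_{\rho/2}+S_\rho)\zeta,\ (S_{\rho/2}-S_\rho)u\big\rangle.\tag{11}$$
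If $h_z\le1$, treat the first term as in (II). Since $H_r\le Ch_z^{1-\alpha}$, its random part has mean at most $\Lambda G_z$. If $h_z>1$, bound the first term by $\Lambda\|S_1\zeta\|_1$, which has mean at most $\Lambda\pi_z\le\Lambda G_z$.

In the sum, use $\|u-S_\rho u\|_\infty\le C\rho^\beta$ and the $L^1$ bound in (10). The part $\sigma^\beta$ of $H_\rho$ contributes at most $\Lambda\pi_zh_z^{2\beta}=\Lambda G_z$. For the other part, the terms with $\rho<\sigma$ decay geometrically. Its contribution is thus at most $\Lambda\Gamma_z$, where
$$\Gamma_z=y^{s+d/2}\,\sigma^{2-\alpha}\sum_{\sigma/2\le\rho\le h_z}\rho^{\beta-1}\nu_\rho.$$

Suppose that $\sigma<h$. The terms with $\rho\le h$ give at most $y^{1/2}\Sigma_t$. Using $n^{-1/2}=h^{s+d/2}$, the others give at most
$$y^{s+d/2}h^{2\beta}\sum_{h<\rho\le h_z}(\rho/h)^{\beta-1-d/2}\le Cy^{\alpha+d/2}h^{2\beta}\le Cy^{1/2}\mathcal E_t.$$
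Under (4), the contribution of $\rho\le h$ improves to
$$Cy^{1/2}\sigma^{2-\alpha}\sum_{\rho\le h}\rho^{\beta-1}(\rho/h)^d(n\rho^d)^{-1/2}\le Cy^{1/2}h^{2\beta}.$$

Suppose that $h\le\sigma<h_z$. Then
$$\sigma^{2\alpha}\Gamma_z\le y^{s+d/2}h^{2s+2}\sum_{\sigma/2\le\rho\le h_z}(\sigma/\rho)^{2+\alpha}(\rho/h)^{s+2-d/2}\le Ch^{2s+2}y^{(d-1)/2},$$
because $d\ge3$ implies $(\rho/h)^{s+2-d/2}\le Cy^{-s-1/2}$. Since $y\le h/\sigma$, this yields $\Gamma_z\le Cy^{1/2}\mathcal E_t$.

**(IV) Summation.** None of the random terms depends on $u$, and each point lies in at most $7^d$ cubes $I_z$. Summing over $z$ with (8) and (9) proves the lemma. ∎

### B.3 Proof of Lemma 6

By (8) and (9), it suffices to prove the inequality on each cell $z+[0,1)^d$, with $C$ independent of $z$ and an error of mean at most $\Lambda G_z$. The error $\Lambda\pi_z$ is always admissible. If $h_z(1+|z|)>1$, then $N\le\Lambda$, and this error suffices by (9).

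Otherwise, divide the cell into cubes of side $\ell$, with $\ell\asymp h_z$ for sparse $z$ and $\ell\asymp1/N$ for dense $z$. On each cube, $p_t$ varies by a bounded factor. Divide each cube into a fixed number of equal subcubes. By Markov's inequality for polynomials, this number can be chosen so that every polynomial field of degree less than $\beta$ has at least half its maximal norm throughout some subcube.

For a subcube $E$, the mass $Q_t(E)$ is an average of i.i.d. variables in $[0,\min\{1,|E|\sigma^{-d}\}]$ with mean $P_t(E)$. In both the dense and the sparse case, Chernoff's bound gives
$$\Pr\{Q_t(E)<P_t(E)/2\}\le\exp(-Nh_z^d/\Lambda)=\exp(-N^{2s/(2s+d)}/\Lambda).$$
There are at most $CN^d$ subcubes, so one of these events occurs with probability at most $\Lambda/N$. In that case we use the error $\Lambda\pi_z$, at an expected cost of at most $\Lambda G_z$.

If none occurs, then $\int|T|^2p_t\le C\int|T|^2q_t$ on every cube, for every such polynomial $T$. Take $T$ to be a Taylor polynomial of $u$. The resulting error is $C\ell^{2\beta}$ times the $(P_t+Q_t)$-mass of the cell. Its mean is at most $\Lambda\pi_z\ell^{2\beta}\le\Lambda G_z$. ∎

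## C Proofs of the lower bounds

### C.1 Perturbations of the normal law and proof of Proposition 2

Fix $\psi=\partial_1\psi_0\ne0$ with $\psi_0\in C_c^\infty((0,1)^d)$ and $|\psi|\le1$. For a large constant $B$, let $b=1/\lfloor1/(Bh)\rfloor$. Tile $[0,1]^d$ by cubes $x_j+[0,b]^d$ and set $\psi_j(x)=\psi((x-x_j)/b)$. For signs $\omega=(\omega_j)$, define
$$p^\omega=\gamma+\epsilon\sum_j\omega_j\psi_j,\qquad\epsilon=c_*(nb^d)^{-1/2}\asymp B^{-d/2}h^s.$$
Then $\|p^\omega/\gamma-1\|_{C^s}\le CB^{-s-d/2}$, so $P^\omega\in\mathcal P(s,2)$ for large $B$.

Two of these laws that differ in one sign have $\chi^2$ divergence at most $Cc_*^2/n$. Fix $c_*$ so that their $n$-fold products are within $1/2$ in total variation. Assouad's argument then gives, for any statistics $T_j$,
$$\max_\omega\ \mathbb E_\omega\sum_j\big|T_j-\epsilon b^d\|\psi\|_2^2\,\omega_j\big|\ge\tfrac12\epsilon\|\psi\|_2^2.\tag{12}$$
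Every signed sum of the $\psi_j$ is $C/b$-Lipschitz. Taking $T_j=\int\psi_j\,d\tilde P-\int\psi_j\gamma$ shows that $\max_\omega\mathbb E_\omega W_1(\tilde P,P^\omega)\ge cb\epsilon\asymp h^{s+1}$. ∎

We also record a bound on the field $v^\omega_t$ of $P^\omega$:
$$\sup_x|v^\omega_t(x)-g_tx|\le C\epsilon\,\sigma^{2-\alpha}\min\{1/b,\ b/\sigma^2\}.\tag{13}$$
Both estimates follow from (7). For the second, move the derivative in $\psi=\partial_1\psi_0$ onto the Gaussian kernel.

### C.2 Proof of Theorem 9

We show that the estimator responds almost linearly to the perturbations above. If it were unusually accurate at the normal law, it would then be too accurate at the laws $P^\omega$, contradicting (12).

Here $p_t=\gamma_{a_t}$ and $v_t(x)=g_tx$ refer to the standard normal target. Put $\psi_{j,t}=\psi_j(\cdot/a_t)$. These functions have disjoint supports in $I_0$. For any sample, define
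$$T_j=-\int_0^1\!\!\int\nabla\psi_{j,t}\cdot(\hat v_t-v_t)\,p_t\,dx\,dt.$$

For a normal sample, $T_j=-\mathbb E_Z[\nabla\psi_j(Z)\cdot U]$ in the notation of Lemma 4. Let $\phi=\sum_j\operatorname{sign}(T_j)\psi_j$, so that $|\nabla\phi|\le C/b$ and $|\nabla^2\phi|\le C/b^2$. Expand $\phi(Z-U+R)$ around $Z$. By (6) and $\int D_t\,dt\le Ch^{s+1}$,
$$\mathbb E\sum_j|T_j|\le Cb^{-1}\,\mathbb E\,W_1(\hat P,P)+o(h^s).\tag{14}$$

Fix $\omega$, and let $(Y_i,Y_i')$ be i.i.d. maximal couplings of $\gamma$ and $p^\omega$. On $\{Y_i\ne Y_i'\}$, both points lie in $[0,1]^d$ and have subdensities at most $\epsilon$. Primes mark objects computed from the second sample. We claim that, for $B$ large and then $n$ large, uniformly in $\omega$,
$$\mathbb E\sum_j\big|T_j'-T_j-\epsilon b^d\|\psi\|_2^2\,\omega_j\big|\le\tfrac14\epsilon\|\psi\|_2^2.\tag{15}$$
With (12), this gives $\mathbb E\sum_j|T_j|\ge\epsilon\|\psi\|_2^2/4$, and (14) then proves the theorem.

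To prove (15), fix a large constant $D$, take $B\ge2D$, and define $t_1$ by $\sigma_{t_1}=b/D$. Below, $C$ does not depend on $B$ or $D$.

**(I) Times $t\ge t_1$.** We have $\partial_t\psi_{j,t}+v_t\cdot\nabla\psi_{j,t}=0$. The continuity equation for $(q_t,v^n_t)$ therefore gives, for either sample,
$$\int\nabla\psi_{j,t}\cdot(\hat v_t-v_t)p_t=\frac d{dt}\int\psi_{j,t}q_t+\int\nabla\psi_{j,t}\cdot(\hat v_t-v^n_t)q_t-\int\nabla\psi_{j,t}\cdot(\hat v_t-v_t)(q_t-p_t).\tag{16}$$

Let $\bar v_t$ be the true field of the law that generated the sample. For large $B$, Lemma 3 and (A4) give $\bar v_t+w\in\mathcal F$ whenever $\|w\|_{C^\beta}\le\eta/2$. By (3),
$$\int(v^n_t-\hat v_t)\cdot w\,q_t\le\int(v^n_t-\hat v_t)\cdot(\hat v_t-\bar v_t)q_t\le\int(v^n_t-\bar v_t)\cdot(\hat v_t-\bar v_t)q_t.$$
Since $\sigma\ge h$, Theorem 7 bounds the mean of the right side by $C\mathcal E_t$. Signed sums of the $\nabla\psi_{j,t}$ have $C^\beta$ norm at most $Cb^{-\beta-1}$. Hence the middle term of (16), summed in absolute value over $j$ and integrated in time, has mean at most
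$$Cb^{-\beta-1}\int_{t_1}^1\mathcal E_t\,dt\le C_DB^{-s-1}\epsilon.$$

The last term of (16), summed in absolute value, is at most $Cb^{-1}\|\hat v_t-v_t\|_t\|q_t-p_t\|_{L^2(I_0)}$. The final factor has second moment at most $C(\epsilon^2+1/(n\sigma^d))\le Ch^{2s}$. By Theorem 7 and (13),
$$\int_{t_1}^1(\mathbb E\|\hat v_t-v_t\|_t^2)^{1/2}dt\le Ch^{s+1}+C\epsilon b\log n=o(h).$$
This term thus contributes $o(\epsilon)$.

Since $q_1=q_1'=\gamma$, the first term of (16) contributes to $T_j'-T_j$ the quantity
$$\frac1n\sum_i\big(\tilde\psi_j(Y_i')-\tilde\psi_j(Y_i)\big),\qquad\tilde\psi_j(x)=\mathbb E\,\psi_j\Big(\frac{m_{t_1}x+\sigma_{t_1}Z}{a_{t_1}}\Big).$$
As $m_{t_1}/a_{t_1}=1+O(\sigma_{t_1}^2)$, we have $\|\tilde\psi_j-\psi_j\|_1\le Cb^d/D$. The mean of this quantity is therefore within $C\epsilon b^d/D$ of $\epsilon b^d\|\psi\|_2^2\omega_j$. Its variance is at most $C\epsilon b^d/n$, so the standard deviations sum over $j$ to $O(\epsilon^{3/2})$.

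**(II) Times $t\le t_1$.** Put $\Delta_t=\hat v_t'-\hat v_t$. These times contribute at most
$$Cb^{-1}\int_0^{t_1}\mathbb E\|\Delta_t\|_{L^2(I_0)}\,dt$$
to (15). The range $\sigma\le h/\log n$ gives $o(\epsilon)$, by (13) and by (6) applied to both samples.

In the remaining range, put $\delta=q_t'-q_t$. Add the inequalities (3) for the two samples, each tested at the other minimizer. Since $\hat v_t+x/m=e_t+c_tx/a_t^2$, formula (1) gives
$$\int|\Delta_t|^2q_t'\le-\int\Big(\delta\,e_t+c_t\nabla\delta+\frac{c_t\,\delta\,x}{a_t^2}\Big)\cdot\Delta_t.$$
The points that differ lie in $[0,1]^d$, so the part of the right side outside $I_0$ is $O(n^{-10})$.

In this range $n\sigma^d$ exceeds a positive power of $n$. By Bernstein's inequality on a grid of polynomially small mesh, $q_t$ and $q_t'$ are within $n^{-c}$ of $p_t$ on $I_0$, with probability at least $1-n^{-10}$. Since $\Delta_t$ is always bounded on $I_0$,
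$$\mathbb E\|\Delta_t\|_{L^2(I_0)}\le C\big(n^{-c}D_t+c_t\,\mathbb E\|\delta\|_{H^1}+n^{-5}\big).$$
Separating mean and variance gives
$$\mathbb E\|\delta\|_{H^1}\le C\epsilon/b+C\sqrt{\epsilon/(n\sigma^{d+2})}.$$
Because $c_t\,dt\asymp\sigma\,d\sigma$, this range contributes at most $C\epsilon/D^2+o(\epsilon)$.

**(III) Conclusion.** The left side of (15) is at most $\epsilon\,(C/D+C_DB^{-s-1}+o(1))$. Choose first $D$, then $B$, then $n$. ∎

### C.3 Proof of Theorem 10(a)

Let $\mathbf i_1,\mathbf i_2$ be the first two coordinate vectors, and let $g_*=\sup_t|g_t|$. For a constant $K_0\ge1$ to be chosen, let $\mathcal F$ consist of the fields $\lambda x+\theta\,\mathbf i_1+w(x)$ with
$$|\lambda|\le g_*,\qquad0\le\theta\le1,\qquad w\cdot\mathbf i_1=0,\qquad\|w\|_{C^\beta}\le1,\qquad\|w\|_{C^{s/2}}\le K_0\theta.$$
This class satisfies (A2) and (A3). Let $\hat\theta_t$ be the value of $\theta$ for $\hat v_t$. The first coordinate of the flow solves a linear ODE, and comparing means gives
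$$W_1(\hat P,P)\ge e^{-g_*}\int_0^1\hat\theta_t\,dt.$$
Put $\mu=\sigma^{\beta-s/2}\le1$. It suffices to prove $\mathbb E\hat\theta_t\ge c\mu$ for $n^{-1/d}\le\sigma\le2n^{-1/d}$, because $\sigma^\alpha\mu=\sigma^{1+s/2}$. For such $t$ we use three estimates.

**(I) Dual norm of the noise.** Let $\|\xi_t\|_*=\sup\{\langle\xi_t,w\rangle:\|w\|_{C^{s/2}}\le1\}$. Apply (11) with $r=1$ and the $L^1$ bound in (10), and sum over $z$. This gives
$$\mathbb E\|\xi_t\|_*\le C\sum_\rho\rho^{s/2}H_\rho(n\bar\rho^d)^{-1/2}\le C\mu.$$

**(II) Affine directions.** Integration by parts gives $\langle\xi_t,u\rangle=c_t\int(\operatorname{div}u-u\cdot x/a_t^2)\,q_t$. Hence $|\langle\xi_t,x\rangle|+|\langle\xi_t,\mathbf i_1\rangle|$ has mean $O(c_tn^{-1/2})$. This is $o(\mu^2)$, since $\mu^2\asymp c_t\sigma^{\beta-1}$ and $d/2>\beta-1$.

**(III) A field that fits the noise.** Place on the order of $\sigma^{-d}\asymp n$ disjoint bumps $\psi_j=\psi((\cdot-x_j)/\sigma)$ in $[0,1]^d$. Each $\langle\xi_t,\psi_j\mathbf i_2\rangle$ is an average of centered i.i.d. terms with leading part
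$$\frac{c_t}\sigma\,(\gamma*\partial_2\psi)\Big(\frac{mY_i-x_j}\sigma\Big).$$
For $k=2,4$, these terms have $k$-th moment of order $(c_t/\sigma)^k\sigma^d$. Since $n\sigma^d\asymp1$, the average has $k$-th moment of order $(c_t/(n\sigma))^k$. By Hölder's inequality, its first absolute moment has order $c_t/(n\sigma)$.

The Paley–Zygmund inequality now gives $\sum_j|\langle\xi_t,\psi_j\mathbf i_2\rangle|\ge c\,c_t/\sigma$ with probability at least a constant $p_*>0$. Let
$$w_*=c\,\sigma^\beta\sum_j\operatorname{sign}\langle\xi_t,\psi_j\mathbf i_2\rangle\,\psi_j\mathbf i_2,$$
with $c$ so small that $\|w_*\|_{C^\beta}\le1$ and $\|w_*\|_{C^{s/2}}\le\mu$. On this event, $\langle\xi_t,w_*\rangle\ge c\mu^2$.

**(IV) Comparison.** Put $u_*=(\mu/K_0)\mathbf i_1+w_*$, so that $v_t+u_*\in\mathcal F$. Comparing its loss with that of $\hat v_t$ gives $2\langle\xi_t,e_t\rangle\ge2\langle\xi_t,u_*\rangle-\|u_*\|_\infty^2$. By (I)–(III) and Markov's inequality, with probability at least $p_*/2$,
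$$CK_0\,\hat\theta_t\,\mu\ge c\mu^2-C\mu^2/K_0^2-o(\mu^2).$$
Here $c$ and $C$ do not depend on $K_0$. A large $K_0$ completes the proof. ∎

### C.4 Proof of Theorem 10(b)

Let $L_0=L-\eta$, with $\eta\in(0,1)$ to be chosen, and take $P=N_d(0,a^2I_d)$ with $a^2=1/(2L_0+2)$. Then
$$0\le g_t\le\frac{L_0+t}{1+2L_0t}\le L_0,\qquad g_0=L_0\ge1,$$
so (A4) holds. All constants below are uniform in $\eta$. Put
$$\Theta_t=\int(\operatorname{div}e_t)\,p_t=a_t^{-2}\int x\cdot e_t\,p_t.$$
By Lemma 4 and Cauchy–Schwarz,
$$W_2(\hat P,P)\ge\|\hat X_0\|_{L^2(\gamma)}-a\sqrt d\ge\frac{\mathbb E_Z[Z\cdot\hat X_0]}{\sqrt d}-a\sqrt d\ge-\frac a{\sqrt d}\int_0^1\Theta_t\,dt-C\|R\|_{L^2(\gamma)}.\tag{17}$$
The last term has mean $o(n^{-2/d})$ by (6).

**(I) Times $t\le\epsilon n^{-2/d}$, for a small constant $\epsilon$.** Up to a term free of $u$, the loss in (2) equals
$$\int\Big(|u|^2+\frac2m\,x\cdot u-2c_t\operatorname{div}u\Big)q_t.$$
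Let $r=\epsilon^{1/4}n^{-1/d}$ and $z_i=mY_i$. For each $z_i$ with no other $z_j$ within distance $4r$, define
$$u_*(x)=L\,(x-z_i)\min\Big\{1,\ \frac{2r}{|x-z_i|}-1\Big\}\qquad(|x-z_i|\le2r),$$
and set $u_*=0$ elsewhere. Then $u_*\in\mathcal B_1(L)$ and $|u_*|\le Lr$. Moreover, $\operatorname{div}u_*=dL$ outside a set of expected $Q_t$-mass at most $Cnr^d+d\sigma^2/r^2\le C\sqrt\epsilon$.

Since $\operatorname{div}\hat v_t\le dL$, comparing the losses of $\hat v_t$ and $u_*$ gives
$$\mathbb E\int x\cdot\hat v_t\,q_t\le C\sqrt\epsilon+o(1).$$
Replacing $q_t$ by $p_t$ costs $o(1)$, uniformly in $t$. Indeed, $|\nabla(x\cdot\hat v_t)|\le C(1+|x|)$ and $\mathbb EW_2(Q_t,P_t)^2\le\mathbb EW_2(Q_0,P)^2\to0$. For small fixed $\epsilon$ and large $n$, we conclude that
$$\mathbb E\Theta_t\le C\sqrt\epsilon+o(1)-dg_t\le-d/2.$$

**(II) Times $\epsilon n^{-2/d}\le t\le Bn^{-2/d}$.** The constraint alone gives $\Theta_t\le d(L-g_t)=d\eta+o(1)$.

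**(III) Times $t\ge Bn^{-2/d}$.** Here $|\Theta_t|\le C\|e_t\|_t$ and $\Sigma_t\le C(nt^{d/2})^{-1/2}$. Since $d>8$, Theorem 7 gives
$$\int_{Bn^{-2/d}}^1\mathbb E|\Theta_t|\,dt\le CB^{1-d/8}n^{-2/d}+Cn^{-3/(d+4)},$$
and the last term is $o(n^{-2/d})$.

Altogether,
$$\mathbb E\int_0^1\Theta_t\,dt\le n^{-2/d}\big(-d\epsilon/2+d\eta B+CB^{1-d/8}+o(1)\big).$$
Choose $B$ large and then $\eta$ small, so that the bracket is at most $-d\epsilon/4$ for large $n$. Inequality (17) completes the proof. ∎
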